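\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\tn}[1]{|\mkern-2mu|\mkern-2mu| #1 |\mkern-2mu|\mkern-2mu|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Cahn-Hilliard steps with arbitrary mobility]{A nearly linear time solver for implicit Cahn-Hilliard steps with arbitrary degenerate mobility}
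\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the linear systems in a convex splitting step of the Cahn-Hilliard equation can be solved in nearly linear time for every nonnegative mobility. On any shape-regular mesh with $n$ vertices, in two or three dimensions, a randomized algorithm reduces the error by a factor $\theta$ in $\bigo(n\log^C(1/h_{\min})\log(2/\theta))$ arithmetic operations. The mobility may be rough and may vanish on an arbitrary set. The bound does not depend on it, nor on the time step, the interface width, or the convex potential. Combined with a perturbed descent method, this gives nearly linear, mobility-independent bounds for the whole nonlinear step, for the quartic potential and for separated solutions with the logarithmic potential. We also show that, if the gradient energy may degenerate as well, the problem becomes as hard as solving dense linear systems.
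\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem of interest}

Let $\Omega$ be a torus or a Lipschitz polytope of dimension $d\in\{2,3\}$. A convex splitting time step \cite{eyre} for the Cahn-Hilliard (CH) equation asks for a phase variable $u$ and a chemical potential $w$ with
\begin{equation}\label{eq:CH}
 u-u_\star=\tau\nabla\cdot(M\nabla w),\qquad w=-\varepsilon^2\Delta u+\psi'(u)-f,
\end{equation}
under periodic or natural boundary conditions. Here $\tau$ is the time step, $\varepsilon$ is the interface width, and $\psi$ is the convex part of the potential. The mobility $M=M(x)\ge0$ is computed from the previous state $u_\star$. The standard degenerate choice $M=(1-u_\star^2)_+$ vanishes in the pure phases \cite{EG}.

Linear finite elements with mass lumping \cite{BBG}, or finite differences, turn a linearization of \eqref{eq:CH} into
\begin{equation}\label{eq:newton}
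 \m u+Sw=a,\qquad (\varepsilon^2L+D)u-\m w=b.
\end{equation}
The matrix $\m$ is the lumped mass matrix, $L$ and $S$ represent $-\Delta$ and $-\tau\nabla\cdot(M\nabla\,\cdot\,)$, and $D$ is a nonnegative diagonal matrix that comes from $\psi''$. For logarithmic or penalized obstacle potentials, the entries of $D$ range over many orders of magnitude. The question we address is whether \eqref{eq:newton} can be solved at a cost nearly proportional to the number of unknowns, \emph{with no assumption on $M$ or $D$ other than their sign}. We show that it can.

\subsection{Literature}

The question is prompted by the work of Park, Salgado, and Wise \cite{PSW}. They solve \eqref{eq:CH}, with $\psi(s)=s^4/4$ and $0<M_1\le M\le M_2$, by a perturbed preconditioned gradient descent method. Their preconditioner has constant coefficients, and an inner loop inverts the mobility operator approximately. Their bounds for both loops deteriorate with $M_2/M_1$, and the measured cost grows as the mobility approaches the degenerate one.

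For constant mobility there is a good theory. Brenner, Diegel, and Sung \cite{BDS} give a solver that is robust in the mesh size and the time step. Zhu, Wu, and Chen \cite{ZWC} obtain a mesh-independent rate for the logarithmic potential, assuming separation from the pure phases and small time steps. Multigrid methods \cite{KW,WKL} and block preconditioners \cite{BSB} are widely used in practice. Recently, Bosch, \c{C}ilo\u{g}lu, Greif, and Stoll \cite{BCGS} treated systems very close to \eqref{eq:newton}, with degenerate mobility and an obstacle penalty, and supported the robustness of their preconditioners by experiments.

Bounds that hold for all coefficients come from graph methods. Nested dissection \cite{LRT,MTTV}, with classical dense elimination, costs $\bigo(n^{3/2})$ operations for $d=2$ and $\bigo(n^2)$ for $d=3$. Systems in one weighted graph Laplacian can be solved in nearly linear time \cite{ST,KS}, and this covers scalar second order problems of any contrast \cite{BHV}. However, slightly larger classes of matrices are as hard as general linear systems \cite{KZ}, and \eqref{eq:newton} couples two Laplacians that do not commute. On a uniform grid, the direct use of a Laplacian solver as preconditioner gives about $n^{1+1/d}$ operations; see Remark~\ref{rmk:baseline}. We know of no earlier nearly linear bound that is uniform in the mobility, even for a uniform grid and $D=0$.

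Our proof borrows several ideas. The expansion in Section~\ref{sec:frame} is in the spirit of the BPX preconditioner \cite{BPX} and of localized operator-adapted bases \cite{MP,Owhadi,AHP}, and its localization uses Agmon's weights \cite{Agmon}. The separators come from a randomly shifted dyadic tree, as in \cite{Arora}, and a packing argument, as in \cite{MTTV}. Nested dissection with sparsified Schur complements appears in \cite{MiP,Dong}. The recursion in Section~\ref{sec:cycle} is a polynomially stabilized multilevel iteration \cite{AV}. It visits cheap, stiff terms more often than expensive ones, which is also the principle of gradient sliding \cite{LO}. The new observation is that the growth in stiffness from one length scale to the next is exactly paid for by the decrease in separator size. This makes it unnecessary to coarsen the mobility.

The result has limitations. It counts operations in exact arithmetic, its logarithmic factors are large, and we report no experiments. It needs a local discretization of the mobility operator, so it does not cover the Fourier collocation used in the computations of \cite{PSW}. For singular potentials it bounds the cost of each Newton step, but our bound for the whole nonlinear problem needs a separation constant.

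\subsection{Summarized contributions}

\begin{enumerate}[1.]
\item On every shape-regular mesh, including locally refined ones, we solve \eqref{eq:newton} to relative accuracy $\theta$, with probability at least $1-1/n$, in
\[
 \bigo\bigl(n\log^C(1/h_{\min})\log(2/\theta)\bigr)
\]
operations. Here $h_{\min}$ is the smallest element diameter. The constants depend only on $\Omega$ and the shape regularity, and not on $M$, $D$, $\tau$, or $\varepsilon$. This is Theorem~\ref{thm:main}, our main result.

\item We solve the nonlinear step \eqref{eq:CH} at nearly linear cost, uniformly over all $M\ge0$ and $\tau>0$; see Corollary~\ref{cor:CH}. This includes the quartic problem of \cite{PSW}, with both bounds on the mobility removed.

\item We show that the result depends on the ellipticity of the gradient energy. If $L$ is also given a degenerate coefficient, then a planar grid with $4k^2$ nodes can encode a dense $k\times k$ linear system; see Proposition~\ref{prop:hard}.
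\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and records the one algorithmic result that we import. The linear solver is built in Section~\ref{sec:solver} and applied to the nonlinear problem in Section~\ref{sec:app}. Section~\ref{sec:hard} treats degenerate gradient energies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and settings}

The domain $\Omega$ is either $\TT^d=\RR^d/\mathbb{Z}^d$ or a connected Lipschitz polytope with closure in $(0,1/2)^d\subset\TT^d$. Distances $|x-y|$, diameters, and closed balls $B(x,r)$ refer to the maximum norm on $\TT^d$. We fix a conforming simplicial mesh of $\Omega$ with element diameters below $1/2$. Its vertex set is $X$, $n=|X|$, and $x\sim y$ means that $xy$ is a mesh edge. Vectors in $\RR^X$ are identified with continuous piecewise linear functions, and $\varphi_x$ is the hat function of $x$.

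Constants $c,C$ depend only on $\Omega$ and the shape regularity of the mesh, and the algorithms may use them. The symbol $\simeq$ means equivalence up to such constants. Inequalities between symmetric matrices are those of quadratic forms, and $\|v\|_N^2=v^TNv$. Norms without a subscript are Euclidean or spectral.

Let $h_x$ be the largest diameter of an element containing $x$. Let $\m$ be diagonal with entries $\m_x=\int_\Omega\varphi_x$, and let $v^TLv=\int_\Omega|\nabla v|^2$. Shape regularity implies that the vertex degrees are bounded and that
\begin{equation}\label{eq:mesh}
 \m_x\simeq h_x^d,\qquad |x-y|\le h_x\ \text{ if }x\sim y,\qquad |x-y|\ge ch_x\ \text{ if }y\in X\setminus\{x\}.
\end{equation}
By scaling, for $q\in\{2,4,6\}$ and every element $T$,
\begin{equation}\label{eq:scaling}
 \sum_x\m_x|v_x|^q\simeq\|v\|_{L^q}^q,\qquad
 \int_T|\nabla v|^2\simeq\sum_{xy\subset T}|x-y|^{d-2}(v_x-v_y)^2.
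\end{equation}

Let $J$ be the least integer such that $|x-y|>2^{-J}$ for all distinct vertices. Then $J\simeq\log(1/h_{\min})$ and $n\le2^{Jd}$. We fix a failure probability $\delta\in(0,1/2]$. The notation $\tO$ hides a factor $C(J+\log(1/\delta))^C$. Costs count arithmetic operations, comparisons, and random draws.

A \emph{graph Laplacian} is the matrix of a form $\sum_{xy}s_{xy}(v_x-v_y)^2$ with $s_{xy}\ge0$. An \emph{SDDM matrix} is a positive definite sum of a graph Laplacian and a nonnegative diagonal matrix.

\begin{defn}[mobility matrix]
A \emph{mobility matrix} $S$ is either a graph Laplacian on the mesh edges, or the matrix of the form $\tau\int_\Omega M|\nabla v|^2$, where $\tau>0$ and $0\le M\in L^1(\Omega)$ is given through its mean on each element.
\end{defn}

In both cases $S\one=0$. By \eqref{eq:scaling}, we can form in $\bigo(n)$ operations a graph Laplacian $\hat S\simeq S$ on the mesh edges, with constants independent of $M$. The first case contains the periodic finite difference scheme with arbitrary edge mobilities, since on the Kuhn triangulation of a periodic grid $\m^{-1}L$ is the standard $(2d+1)$--point Laplacian.

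We normalize \eqref{eq:newton} in two steps. Replacing $(w,S,D,b)$ by $(\varepsilon^{-2}w,\varepsilon^2S,\varepsilon^{-2}D,\varepsilon^{-2}b)$, we may take $\varepsilon=1$. Next, the first equation gives $\one^T\m u=\one^Ta$. Adding $(\one^Ta)\m\one$ to $b$, we obtain the equivalent system
\begin{equation}\label{eq:system}
 \m u+Sw=a,\qquad Ku-\m w=b,\qquad K\coloneqq L+D+\m\one\one^T\m.
\end{equation}
Its Schur complement and its natural norm are
\begin{equation}\label{eq:norm}
 A\coloneqq S+\m K^{-1}\m,\qquad \tn{(u,w)}^2\coloneqq\|u\|_K^2+\|w\|_A^2.
\end{equation}
Both $K$ and $A$ are positive definite, so \eqref{eq:system} has a unique solution.

Finally, let $\hat L$ be the graph Laplacian with weights $|x-y|^{d-2}$ on the mesh edges. Put
\[
 \hat K\coloneqq\hat L+\m+D,\qquad \Lambda\coloneqq\text{the diagonal part of }\hat K.
\]
From \eqref{eq:mesh}, \eqref{eq:scaling}, and the Poincar\'e inequality on $\Omega$,
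\begin{equation}\label{eq:hatK}
 \hat K\simeq K,\qquad \hat K\le2\Lambda,\qquad \hat L\le C4^J\m,\qquad \|v\|_{H^1}\le C\|v\|_{\hat K}.
\end{equation}

\subsection{Two inequalities on shape-regular meshes}

For $1\le i\le J$, let $\calQ_i$ be the set of half-open dyadic cubes of side $2^{-i}$ that contain a vertex. Let $\calQ=\bigcup_{i=1}^J\calQ_i$. A cube $Q$ has center $c_Q$ and side $H_Q$.

\begin{lem}[Poincar\'e inequality on cubes]\label{lem:poincare}
There is a constant $C_P\ge1$ such that, for all $i$ and $v$,
\[
 \sum_{Q\in\calQ_i}\min_{s\in\RR}\sum_{x\in X\cap Q}\m_x(v_x-s)^2\le C_P4^{-i}\|v\|_{\hat K}^2.
\]
\end{lem}
\begin{proof}
A cube with one vertex contributes nothing. If $Q$ has several vertices, each of them has $h_x\le CH_Q$ by \eqref{eq:mesh}. The elements that contain them then lie in $Q^*=B(c_Q,CH_Q)$, which is a cube or the whole torus. Extend $v$ to $\TT^d$ by a bounded extension operator for $H^1(\Omega)$, and let $s$ be its mean over $Q^*$. The inner sum is at most
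\[
 C\int_{Q^*}(v-s)^2\le CH_Q^2\int_{Q^*}|\nabla v|^2.
\]
The sets $Q^*$ have bounded overlap, so summation gives the claim.
\end{proof}

\begin{lem}[vectors of small support]\label{lem:FK}
If $v$ has at most $k$ nonzero entries, then $\|v\|_\Lambda^2\le CJk^{2/d}\|v\|_{\hat K}^2$.
\end{lem}
\begin{proof}
We have $\|v\|_\Lambda^2\le\|v\|_{\hat K}^2+C\sum_xh_x^{d-2}v_x^2$. For $d=3$, the H\"older and Sobolev inequalities give
\[
 \sum_xh_xv_x^2\le k^{2/3}\Bigl(\sum_xh_x^3v_x^6\Bigr)^{1/3}\le Ck^{2/3}\|v\|_{H^1}^2.
\]
For $d=2$, the sum is at most $k\|v\|_{L^\infty}^2$. An inverse estimate and the planar Sobolev inequality give
\[
 \|v\|_{L^\infty}\le Ch_{\min}^{-2/q}\|v\|_{L^q}\le Ch_{\min}^{-2/q}\sqrt q\,\|v\|_{H^1}
\]
for all $q\ge2$. Take $q=J$.
\end{proof}

\subsection{Approximate elimination}

The following is due to Durfee, Kyng, Peebles, Rao, and Sachdeva \cite[Lemma~5.7]{DKPRS}, who build on \cite{KS}. See also \cite[Lemma~3.5]{LZ}.

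\begin{thm}[approximate partial Cholesky factorization]\label{thm:chol}
Let $N$ be a $k\times k$ SDDM matrix with $k'$ nonzero entries. Let $\Gamma$ be a set of indices, and let $\eta,\delta'\in(0,1/2]$. With probability at least $1-\delta'$, in $\bigo((k'+k\eta^{-2})\log^C(2k/\delta'))$ operations, one can compute a factorization with
\[
 e^{-\eta}N\le U^T(\Delta\oplus N_\Gamma)U\le e^{\eta}N.
\]
Here $\Delta$ is a positive diagonal matrix on the complement of $\Gamma$, and $N_\Gamma$ is an SDDM matrix on $\Gamma$ with $\bigo((|\Gamma|+1)\eta^{-2}\log(2k/\delta'))$ nonzero entries. The matrix $U$ is invertible, is triangular up to a permutation, and satisfies $(Uv)_x=v_x$ for $x\in\Gamma$.
\end{thm}

The cited statement is for Laplacians of connected graphs. To obtain this one, add a ground vertex that carries the row sums of $N$, keep it with $\Gamma$, and delete its row and column from the output. Since $U$ is computed explicitly, the same operation count bounds a solve with $U$ or $U^T$. The choice $\Gamma=\emptyset$, followed by Richardson iteration, solves SDDM systems to relative accuracy $\theta$ in the energy norm, at a cost that is nearly linear in $k'$ and logarithmic in $1/\theta$.

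We will use Theorem~\ref{thm:chol} at most $CnJ$ times, each time with $\delta'=c\delta/(nJ)$. With probability at least $1-\delta/2$ all these calls succeed, and we assume below that they do.

\section{A mobility-independent solver}\label{sec:solver}

The main task is to precondition $A=S+\m K^{-1}\m$. The mechanism is easiest to see on a uniform grid of size $h$. The part of $K^{-1}$ at length $2^jh$ is up to $4^j$ times larger than the part at length $h$. An accelerated iteration must therefore visit it about $2^j$ times. Each visit involves the inverse of $S$ plus a diagonal matrix, and a coarse grid cannot represent this inverse when $M$ is rough. However, we can eliminate all unknowns except those on the faces of the cubes of side $2^jh$. About $2^{-j}n$ unknowns remain. Thus every length scale costs about $2^j\cdot2^{-j}n=n$ operations.

\subsection{A localized expansion of $K^{-1}$}\label{sec:frame}

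For a parameter $\ell\ge1$, the \emph{patch} of $Q\in\calQ$ is
\[
 \omega_Q\coloneqq X\cap B(c_Q,\ell H_Q).
\]
Each vertex belongs to at most $CJ\ell^d$ patches.

\begin{lem}[localized expansion]\label{lem:frame}
For a suitable $\ell\le CJ^2$, one can compute in $\tO(n)$ operations vectors $\phi_Q$, $Q\in\calQ$, such that $\phi_Q$ is supported in $\omega_Q$, $\|\phi_Q\|_{\hat K}\le2$, and
\begin{equation}\label{eq:frame}
 \frac cJ\hat K^{-1}\le\Lambda^{-1}+\sum_{Q\in\calQ}\phi_Q\phi_Q^T\le CJ\hat K^{-1}.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: an exact expansion.} Set
\[
 \sigma=12C_PJ,\qquad t_i=4^i/\sigma,\qquad K_i=\hat K+t_i\m,\qquad R_i=K_i^{-1},\qquad 0\le i\le J.
\]
For positive $s,t$ we have $(s+t/4)^{-1}-(s+t)^{-1}\le3t(s+t)^{-2}$. Diagonalizing $\hat K$ and $\m$ simultaneously, we get $R_{i-1}-R_i\le3t_iR_i\m R_i$. Also $K_0\le2\hat K$. Hence
\begin{equation}\label{eq:telescope}
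 \tfrac12\hat K^{-1}\le R_J+3\sum_{i=1}^Jt_iR_i\m R_i.
\end{equation}
For $Q\in\calQ_i$, let $\one_Q$ be the indicator of $X\cap Q$, and put $b_Q=t_i^{1/2}\m\one_Q/\|\one_Q\|_\m$. Let $\bfb_i$ be the matrix with these columns. In matrix form, Lemma~\ref{lem:poincare} reads
\[
 0\le t_i\m-\bfb_i\bfb_i^T\le C_P\sigma^{-1}\hat K.
\]
Insert this in \eqref{eq:telescope}, and use $R_i\hat KR_i\le R_i\le\hat K^{-1}$ and $3C_PJ/\sigma=1/4$. With $\Psi_i\coloneqq R_i\bfb_i$, we find
\begin{equation}\label{eq:exact}
 \tfrac14\hat K^{-1}\le R_J+3\sum_{i=1}^J\Psi_i\Psi_i^T,\qquad \|K_i^{1/2}\Psi_i\|=\|K_i^{-1/2}\bfb_i\|\le1.
\end{equation}

\emph{Step 2: the accuracy needed.} Let $\eta=1/(48J)$. Suppose that the matrices $\Phi_i$ with columns $\phi_Q$, $Q\in\calQ_i$, satisfy
\begin{equation}\label{eq:need}
 \|K_i^{1/2}(\Phi_i-\Psi_i)\|\le\sqrt\eta.
\end{equation}
Then $\Psi_i\Psi_i^T\le2\Phi_i\Phi_i^T+2\eta\hat K^{-1}$, and \eqref{eq:exact} gives
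\[
 \tfrac18\hat K^{-1}\le R_J+6\sum_i\Phi_i\Phi_i^T.
\]
By \eqref{eq:hatK}, $\Lambda\le C4^J\m+D\le C\sigma K_J$, so $R_J\le C\sigma\Lambda^{-1}$. This proves the lower bound in \eqref{eq:frame}. Moreover, $\|K_i^{1/2}\Phi_i\|\le2$. This gives $\|\phi_Q\|_{\hat K}\le2$ and $\Phi_i\Phi_i^T\le4\hat K^{-1}$. As $\Lambda^{-1}\le2\hat K^{-1}$, the upper bound follows. It remains to achieve \eqref{eq:need} with local vectors.

\emph{Step 3: removal of long edges.} Fix $i$, and write $H=2^{-i}$ and $\beta=\sqrt\eta/4$. By \eqref{eq:mesh}, we can choose $\rho=CJ$ so that
\begin{equation}\label{eq:beta}
 \frac2{(\rho H)^2}\sum_{y\sim x}|x-y|^d\le\frac{C\sigma}{\rho^2}\,t_i\m_x\le\beta t_i\m_x\qquad\forall x\in X.
\end{equation}
Delete from $\hat L$ the edges longer than $\rho H$. Call the result $L'$, and let $K'=K_i-(\hat L-L')$. A deleted edge has weight at most $|x-y|^d/(\rho H)^2$, so \eqref{eq:beta} gives $\hat L-L'\le\beta t_i\m$. Thus $(1-\beta)K_i\le K'\le K_i$. By \eqref{eq:exact},
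\begin{equation}\label{eq:long}
 \|K_i^{1/2}((K')^{-1}\bfb_i-\Psi_i)\|\le\frac\beta{1-\beta}\le\frac{\sqrt\eta}2.
\end{equation}

\emph{Step 4: decay.} Let $Q\in\calQ_i$ and $q=(K')^{-1}b_Q$. Since $K'\ge t_i\m$, we have $\|q\|_{K'}^2=q^Tb_Q\le1$. Put $g_x=\exp(\dist(x,Q)/(\rho H))$. With entrywise products, and a sum over the remaining edges,
\[
 \|gq\|_{K'}^2=(g^2q)^TK'q+\sum_{xy}|x-y|^{d-2}(g_x-g_y)^2q_xq_y.
\]
The first term equals $q^Tb_Q$, because $g=1$ on $Q$. On a remaining edge,
\[
 (g_x-g_y)^2\le2\frac{|x-y|^2}{(\rho H)^2}g_xg_y.
\]
By \eqref{eq:beta}, the sum is therefore at most $\beta t_i\|gq\|_\m^2\le\frac12\|gq\|_{K'}^2$. We conclude that $t_i\|gq\|_\m^2\le\|gq\|_{K'}^2\le2$.

Let $v$ equal $q$ outside $\omega_Q$ and zero in $\omega_Q$. Then $t_i\|v\|_\m^2\le2e^{-2(\ell-1)/\rho}$. We have $v^TK'q=v^Tb_Q=0$, and $v$ and $q-v$ have disjoint supports. Hence
\[
 \|v\|_{K'}^2=-v^TL'(q-v)\le C4^J\|v\|_\m\|q\|_\m\le C\sigma4^Je^{-(\ell-1)/\rho}.
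\]
Since $n\le2^{Jd}$, a choice $\ell=CJ^2$ makes this at most $\eta/(100n)$.

\emph{Step 5: computation.} Consider the Galerkin approximation of $q$, with respect to $K'$, among vectors supported in $\omega_Q$. Its $K'$--norm is at most $1$, and its error is at most $\|v\|_{K'}$. It solves an SDDM system with $\bigo(|\omega_Q|)$ nonzero entries. Let $\phi_Q$ solve this system to relative accuracy $(\eta/(100n))^{1/2}$. Then
\[
 \|\phi_Q-q\|_{K_i}^2\le2\|\phi_Q-q\|_{K'}^2\le\frac{\eta}{4n}.
\]
There are at most $n$ cubes in $\calQ_i$, so $\|K_i^{1/2}(\Phi_i-(K')^{-1}\bfb_i)\|\le\sqrt\eta/2$. Together with \eqref{eq:long}, this is \eqref{eq:need}. The total cost is $\tO(\sum_Q|\omega_Q|)=\tO(n)$.
\end{proof}

On a graded mesh, the stiffness of $\phi_Q$ is governed by the number of vertices in its patch, and we group the vectors accordingly. Let $p$ be the least integer with $2^{pd}>n$, so that $p\le J+1$. We say that $Q$ has \emph{level} $j$ if $2^{jd}\le|\omega_Q|<2^{(j+1)d}$. The possible levels are $0,\dots,p-1$.

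\begin{cor}[splitting of the Schur complement]\label{cor:split}
Let $\Sigma=\m\Lambda^{-1}\m$. There is $\gamma=\tO(1)$ with the following property. If $V_j$ is the matrix with columns $\gamma^{-1/2}2^{-j}\m\phi_Q$, for $Q$ of level $j$, then $V_jV_j^T\le\Sigma$ and
\begin{equation}\label{eq:split}
 \frac c{\gamma J}A\le\hat S+\Sigma+\sum_{j=0}^{p-1}4^jV_jV_j^T\le CJA.
\end{equation}
\end{cor}
\begin{proof}
For $Q$ of level $j$, Lemmas~\ref{lem:FK} and \ref{lem:frame} give $\|\phi_Q\|_\Lambda^2\le CJ4^j$. Summing over these $Q$,
\[
 \sum_Q(\phi_Q^Tv)^2\le\sum_Q\|\phi_Q\|_\Lambda^2\sum_{x\in\omega_Q}\Lambda_{xx}^{-1}v_x^2\le CJ^2\ell^d4^j\|v\|_{\Lambda^{-1}}^2.
\]
The first claim follows with $\gamma=CJ^2\ell^d\ge1$. The second follows from \eqref{eq:frame}, $\hat K\simeq K$, and $\hat S\simeq S$.
\end{proof}

\begin{rmk}[the finest level alone]\label{rmk:baseline}
The matrix $\hat S+\Sigma$ is SDDM. On a uniform grid it preconditions $A$ with condition number $\bigo(h^{-2})$, so conjugate gradients would need $\bigo(h^{-1})$ iterations per digit. This is the bound $\tO(n^{1+1/d})$ mentioned in the introduction.
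\end{rmk}

\subsection{Separators}

For a partition of $X$ into \emph{cells}, the \emph{interface} is the set of endpoints of the mesh edges that join different cells.

\begin{lem}[nested partitions]\label{lem:sep}
With probability at least $1-\delta/2$, one can compute in $\tO(n)$ operations partitions $\calP_0,\dots,\calP_p$ of $X$, each refining the next, with the following properties.
\begin{enumerate}[(a)]
\item The cells of $\calP_0$ are singletons, and $\calP_p=\{X\}$.
\item Each cell of $\calP_j$ meets at most $CJ\ell^d$ patches of level at least $j$.
\item The interface $\Gamma_j$ of $\calP_j$ satisfies $|\Gamma_j|+|\calP_j|=\tO(2^{-j}n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Translate the system of dyadic cubes by a uniformly random element of $\TT^d$, leaving the patches in place. Call a translated cube $P$ \emph{$j$--heavy} if $H_P>2^{-J}$ and $B(c_P,3\ell H_P)$ contains at least $2^{jd}$ vertices. Starting from the torus, subdivide $j$--heavy cubes until none is left. The nonempty vertex sets of the resulting cubes form $\calP_j$. A $(j+1)$--heavy cube is $j$--heavy, so the partitions are nested. Property (a) follows from the definitions of $J$ and $p$. Each vertex is counted by at most $CJ\ell^d$ cubes, so all counts and partitions can be found by sorting in $\tO(n)$ operations.

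To prove (b), let $P$ be the cube of a cell of $\calP_j$, and let $\omega_Q$ be a patch of level at least $j$ that meets it. If $H_Q<H_P$, then $\omega_Q\subset B(c_P,3\ell H_P)$, and $P$ would be $j$--heavy. So $H_Q\ge H_P$, and for each such side length there are at most $C\ell^d$ possible cubes $Q$.

We turn to (c). The mesh graph is connected, so $|\calP_j|\le|\Gamma_j|+1$. The cases $j=0$ and $j=p$ are immediate. For $0<j<p$, let $r(x)$ be the smallest power of two for which $B(x,r(x))$ contains at least $2^{jd}$ vertices. Then $2^{-J}<r(x)\le1/2$, and $r(x)$ does not depend on the translation.

Let $P$ be the cube of the cell containing $x$. Its parent is $j$--heavy, so $B(x,7\ell H_P)$ contains at least $2^{jd}$ vertices. Thus $H_P\ge H_x$, where $H_x$ is the smallest power of two that is at least $r(x)/(14\ell)$. If $x\in\Gamma_j$, then $B(x,h_x)$ is not contained in $P$. Hence it is not contained in a single translated cube of side $H_x$. This event has probability at most $2dh_x/H_x$. Therefore
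\begin{equation}\label{eq:expect}
 \mathbb{E}|\Gamma_j|\le C\ell\sum_{x\in X}\min\{1,h_x/r(x)\}.
\end{equation}

Fix a value $r$. Let $Q$ be an untranslated dyadic cube of side $r/2$ that contains a vertex $x$ with $r(x)=r$. Since $Q\subset B(x,r/2)$, it has fewer than $2^{jd}$ vertices. By \eqref{eq:mesh}, the balls $B(y,c\min\{h_y,r\})$, $y\in X\cap Q$, are disjoint and lie in $B(x,r)$. Comparing volumes, and then using H\"older's inequality,
\[
 \sum_{y\in X\cap Q}\min\{1,h_y/r\}^d\le C,\qquad \sum_{y\in X\cap Q}\min\{1,h_y/r\}\le C2^{j(d-1)}.
\]
The balls $B(c_Q,2r)$ have bounded overlap, and each contains at least $2^{jd}$ vertices. So there are at most $C2^{-jd}n$ such cubes $Q$. Summing over them and over the at most $J$ values of $r$, we get $\mathbb{E}|\Gamma_j|\le C\ell J2^{-j}n$ from \eqref{eq:expect}.

By Markov's inequality, $\sum_j2^j|\Gamma_j|\le C\ell J^2n$ with probability at least $1/2$. We try $\lceil\log_2(2/\delta)\rceil$ translations and keep the one with the smallest sum.
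\end{proof}

\subsection{Compression of the mobility operator}

Let $\bfV_j=[V_j,\dots,V_{p-1}]$. This matrix has $\tO(2^{-jd}n)$ columns, since $\sum_Q|\omega_Q|=\tO(n)$. The next lemma is the only part of the construction that uses the values of the mobility.

\begin{lem}[compression]\label{lem:compress}
In $\tO(n)$ operations one can construct, in factored form, a symmetric matrix $\hat A$ with
\begin{equation}\label{eq:hatA}
 \tfrac12(\hat S+\Sigma)\le\hat A\le2(\hat S+\Sigma)
\end{equation}
and the following properties. A product with $\calG\coloneqq\hat A^{-1}$ costs $\tO(n)$ operations. For $0\le j<p$, an exact product with $\calG_j\coloneqq\bfV_j^T\calG\bfV_j$ costs $\tO(2^{-j}n)$ operations.
\end{lem}
\begin{proof}
Note that $X=\Gamma_0\supset\Gamma_1\supset\dots\supset\Gamma_p=\emptyset$. Let $\hat S^{(j)}$ be the part of $\hat S$ that comes from edges between different cells of $\calP_j$. It is a graph Laplacian on $\Gamma_j$. For each $P\in\calP_j$ we will construct an SDDM matrix $N_{j,P}$ on $P\cap\Gamma_j$, and we put
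\[
 N^{(j)}=\hat S^{(j)}+\bigoplus_{P\in\calP_j}N_{j,P}.
\]
We start with $N_{0,\{x\}}=\Sigma_{xx}$, so that $N^{(0)}=\hat S+\Sigma$.

Let $j\ge1$ and $P\in\calP_j$. Take the direct sum of the matrices $N_{j-1,P'}$ over the cells $P'\subset P$ of $\calP_{j-1}$. Add the terms of $\hat S$ for the edges that join two of these cells. The result is an SDDM matrix on $P\cap\Gamma_{j-1}$. These matrices, together with $\hat S^{(j)}$, add up to $N^{(j-1)}$. Apply Theorem~\ref{thm:chol} to each of them, with $\Gamma=P\cap\Gamma_j$ and $\eta=1/(2p)$, and let $N_{j,P}$ be the resulting matrix $N_\Gamma$. Let $U_j$ and $\Delta_j$ be the direct sums over $P$ of the other factors. Since $U_j$ preserves the coordinates in $\Gamma_j$, it does not affect the form $\hat S^{(j)}$. Hence
\begin{equation}\label{eq:onelevel}
 e^{-\eta}N^{(j-1)}\le U_j^T(\Delta_j\oplus N^{(j)})U_j\le e^\eta N^{(j-1)}.
\end{equation}
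By Lemma~\ref{lem:sep}(c), $N^{(j)}$ has $\tO(2^{-j}n)$ nonzero entries. So this step, and a solve with $U_j$ or $U_j^T$, cost $\tO(2^{-j}n)$ operations.

Extend $U_j$ by the identity outside $\Gamma_{j-1}$, and define
\[
 \Delta=\Delta_1\oplus\dots\oplus\Delta_p,\qquad \hat A=U_1^T\cdots U_p^T\Delta U_p\cdots U_1.
\]
Iterating \eqref{eq:onelevel} gives \eqref{eq:hatA}, since $e^{p\eta}<2$. A product with $\calG$ costs $\tO(n)$ operations.

Now fix $j$, and let $Z=U_j^{-T}\cdots U_1^{-T}$, with $Z=I$ if $j=0$. The factors $U_i$ with $i>j$ act only on $\Gamma_j$. Therefore
\[
 \calG=Z^T(\Delta_\circ^{-1}\oplus\calG_\Gamma)Z,
\]
where $\Delta_\circ$ is the restriction of $\Delta$ to $X\setminus\Gamma_j$. The matrix $\calG_\Gamma$ involves only the factors with $i>j$, so a product with it costs $\tO(2^{-j}n)$ operations.

The matrix $Z$ is block diagonal with respect to $\calP_j$, and applying each block once costs $\tO(n)$ operations in total. By Lemma~\ref{lem:sep}(b), at most $r=CJ\ell^d$ columns of $\bfV_j$ are nonzero on any one cell. The same is then true of $Y\coloneqq Z\bfV_j$, and we can compute $Y$ in $\tO(rn)$ operations. Split $Y$ into its rows $Y_\circ$ outside $\Gamma_j$ and its rows $Y_\Gamma$ in $\Gamma_j$. Then
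\[
 \calG_j=Y_\circ^T\Delta_\circ^{-1}Y_\circ+Y_\Gamma^T\calG_\Gamma Y_\Gamma.
\]
The first matrix has at most $r^2|\calP_j|$ nonzero entries, and we form it once, in $\tO(r^2n)$ operations. The matrix $Y_\Gamma$ has at most $r|\Gamma_j|$ nonzero entries. The claim follows from Lemma~\ref{lem:sep}(c).
\end{proof}

\subsection{The multilevel cycle}\label{sec:cycle}

The cost in Lemma~\ref{lem:compress} halves from one level to the next, so we can afford only two recursive calls per level. A constant loss in the condition number at each level would destroy the result. With the weights $4^j$ of \eqref{eq:split}, the loss turns out to be additive.

\begin{lem}[W-cycle]\label{lem:cycle}
Let $A_0=\hat A+\sum_{j<p}4^jV_jV_j^T$. There is a symmetric matrix $B_0$ with
\[
 A_0^{-1}\le B_0\le(p+1)A_0^{-1}
\]
such that a product with $B_0$ costs $\tO(n)$ operations.
\end{lem}
\begin{proof}
For $0\le j\le p$, define
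\[
 W_j=\sum_{i=j}^{p-1}4^{i-j}V_iV_i^T=\bfV_j\Xi_j\bfV_j^T,\qquad A_j=\hat A+W_j,
\]
where $\Xi_j$ is diagonal. We have $W_j=V_jV_j^T+4W_{j+1}$, and $V_jV_j^T\le\Sigma\le2\hat A$. Thus
\begin{equation}\label{eq:four}
 A_{j+1}\le A_j\le4A_{j+1}.
\end{equation}
Put $B_p=\calG=A_p^{-1}$ and, for $j<p$,
\begin{equation}\label{eq:Bj}
 B_j=(1+\lambda)B_{j+1}-\lambda B_{j+1}A_jB_{j+1},\qquad \lambda=\lambda_j=\frac1{4(p-j)}.
\end{equation}

We claim that $A_j^{-1}\le B_j\le(p-j+1)A_j^{-1}$. This holds for $j=p$. Suppose that it holds for $j+1$, and write $k=p-j$. By \eqref{eq:four}, the spectrum of $B_{j+1}A_j$ lies in $[1,4k]$. Moreover, $B_jA_j=\pi(B_{j+1}A_j)$, where $\pi(t)=t(1+\lambda-\lambda t)$. This polynomial is concave, satisfies $\pi(1)=\pi(4k)=1$, and has maximum
\[
 \frac{(1+4k)^2}{16k}=k+\frac12+\frac1{16k}\le k+1.
\]
The claim follows.

To bound the cost, we show that
\[
 B_j=\calG-\calG\bfV_jN_j\bfV_j^T\calG
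\]
for a symmetric matrix $N_j$ of the same size as $\calG_j$. For $j=p$ the correction is empty. Let $N$ be $N_{j+1}$, extended by zeros to the columns of $V_j$. Then
\begin{align*}
 B_{j+1}\hat AB_{j+1}&=\calG-\calG\bfV_j(2N-N\calG_jN)\bfV_j^T\calG,\\
 B_{j+1}\bfV_j&=\calG\bfV_j(I-N\calG_j).
\end{align*}
Substituting in \eqref{eq:Bj}, we obtain the stated form with
\[
 N_j=(1-\lambda)N+\lambda N\calG_jN+\lambda(I-N\calG_j)\Xi_j(I-\calG_jN).
\]
Consequently, $N_jv$ is computed by
\[
 y=Nv,\qquad y'=\Xi_j(v-\calG_jy),\qquad N_jv=(1-\lambda)y+\lambda y'+\lambda N\calG_j(y-y').
\]
This takes two products with $N_{j+1}$ and, by Lemma~\ref{lem:compress}, $\tO(2^{-j}n)$ other operations. A product with $N_0$ thus costs $\sum_{j<p}2^j\,\tO(2^{-j}n)=\tO(n)$ operations. So does a product with $B_0$, because $\bfV_0$ has $\tO(n)$ nonzero entries.
\end{proof}

\subsection{The solver}

\begin{thm}[nearly linear complexity]\label{thm:main}
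Let $S$ be any mobility matrix and $D$ any nonnegative diagonal matrix. There is a randomized setup of cost $\tO(n)$ after which, with probability at least $1-\delta$, the following holds. For every right-hand side of \eqref{eq:system}, with solution $z=(u,w)$, every initial guess $z_0$, and every $\theta\in(0,1)$, one can compute $\tilde z$ with
\[
 \tn{\tilde z-z}\le\theta\,\tn{z_0-z}
\]
in $\tO(n\log(2/\theta))$ operations. The constants depend only on $\Omega$ and the shape regularity of the mesh.
\end{thm}
\begin{proof}
Let $\mathbb{D}=K\oplus A$. Theorem~\ref{thm:chol}, applied to $\hat K$ with $\Gamma=\emptyset$, gives a matrix $B_K\simeq K^{-1}$. Let $\mathbb{B}=B_K\oplus B_0$. By \eqref{eq:split}, \eqref{eq:hatA}, and Lemma~\ref{lem:cycle}, a product with $\mathbb{B}$ costs $\tO(n)$ operations, and
\[
 \nu^{-1}\mathbb{D}^{-1}\le\mathbb{B}\le\nu\,\mathbb{D}^{-1},\qquad \nu=\tO(1).
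\]
The rest is the usual argument for block diagonal preconditioners; compare \cite{Zulehner}. Write \eqref{eq:system} as
\[
 \mathbb{K}z=\zeta,\qquad \mathbb{K}=\begin{pmatrix}K&-\m\\-\m&-S\end{pmatrix},\qquad \zeta=\begin{pmatrix}b\\-a\end{pmatrix}.
\]
The matrix $Y=A^{-1/2}\m K^{-1/2}$ has norm at most $1$, and
\[
 \mathbb{D}^{-1/2}\mathbb{K}\mathbb{D}^{-1/2}=
 \begin{pmatrix}I&0\\-Y&I\end{pmatrix}
 \begin{pmatrix}I&0\\0&-I\end{pmatrix}
 \begin{pmatrix}I&-Y^T\\0&I\end{pmatrix}.
\]
The triangular factors and their inverses have norm at most $2$. So the singular values of $\mathbb{B}^{1/2}\mathbb{K}\mathbb{B}^{1/2}$ lie in $[(4\nu)^{-1},4\nu]$. It follows that each step of
\[
 z_{k+1}=z_k+(4\nu)^{-2}\,\mathbb{B}\mathbb{K}\mathbb{B}(\zeta-\mathbb{K}z_k)
\]
reduces the $\mathbb{B}^{-1}$--norm of the error by a factor of at most $1-(4\nu)^{-4}$. After $\lceil(4\nu)^4\log(\nu/\theta)\rceil$ steps we have the stated bound in the $\mathbb{D}$--norm, which is $\tn{\,\cdot\,}$.
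\end{proof}

\section{Application: The stationary Cahn-Hilliard equations with degenerate mobility}\label{sec:app}

\subsection{A perturbed descent method}

Fix $D$, and hence $K$. Let $E\in C^2(\RR^X)$ satisfy $\nabla^2E\ge K$, and let $u_\star\in\RR^X$. Define $F(v)=\frac12y^TSy$ if $\m(u_\star-v)=Sy$ for some $y$, and $F(v)=+\infty$ otherwise. The value does not depend on the choice of $y$. The composite objective $G=E+F$ is strongly convex on the affine space where it is finite. Its optimality condition is
\begin{equation}\label{eq:nonlinear}
 \m(u-u_\star)+Sw=0,\qquad \m w=\nabla E(u),
\end{equation}
which therefore has a unique solution $z=(u,w)$.

In \cite{PSW}, the preconditioner contains a constant coefficient substitute for the Hessian of $F$. Theorem~\ref{thm:main} allows us to use the true one. We carry the chemical potential along with the iterates, so that the method makes sense when $S$ has a large kernel. For $\kappa\ge1$, put
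\[
 \tn{(u,w)}_\kappa^2=\|u\|_K^2+\kappa^{-1}\|w\|_S^2+\kappa^{-2}\|\m w\|_{K^{-1}}^2.
\]
Then $\kappa^{-1}\tn{\,\cdot\,}\le\tn{\,\cdot\,}_\kappa\le\tn{\,\cdot\,}$.

\begin{defn}[perturbed step]\label{def:step}
Given $z_k=(u_k,w_k)$, let $\bar z=(\bar u,\bar w)$ denote the solution of
\begin{equation}\label{eq:step}
 \m(\bar u-u_\star)+S\bar w=0,\qquad \m\bar w=\nabla E(u_k)+\kappa K(\bar u-u_k).
\end{equation}
The next iterate is any $z_{k+1}$ with $\tn{z_{k+1}-\bar z}_\kappa\le(4\kappa)^{-1}\tn{z_k-\bar z}_\kappa$.
\end{defn}

In the unknowns $(\bar u,\bar w/\kappa)$, problem \eqref{eq:step} has the form \eqref{eq:system} with mobility matrix $\kappa S$, and its norm \eqref{eq:norm} is $\tn{\,\cdot\,}_\kappa$. By Theorem~\ref{thm:main}, after a single setup, each step costs one evaluation of $\nabla E$ and $\tO(n\log(2\kappa))$ operations. The method is an inexact proximal gradient iteration \cite{SLB}. As in \cite{PSW}, an invariant set lets us work with a local smoothness bound.

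\begin{thm}[invariant set and convergence]\label{thm:outer}
Let $R=\tn{z_0-z}$. Suppose that $\nabla^2E(v)\le\kappa K$ whenever $\|v-u\|_K\le R$. Then the iterates of Definition~\ref{def:step} satisfy
\[
 \|u_k-u\|_K\le R,\qquad \tn{z_k-z}\le\kappa\Bigl(1-\frac1{2\kappa}\Bigr)^kR.
\]
\end{thm}
\begin{proof}
Let $d_k=\tn{z_k-z}_\kappa$, so that $d_0\le R$. Assume that $d_k\le R$, and hence $\|u_k-u\|_K\le R$. Subtracting \eqref{eq:nonlinear} from \eqref{eq:step}, we see that $(e,g)=\bar z-z$ satisfies
\[
 \m e=-Sg,\qquad Ke-\kappa^{-1}\m g=r\coloneqq K(u_k-u)-\kappa^{-1}\bigl(\nabla E(u_k)-\nabla E(u)\bigr).
\]
On the segment from $u$ to $u_k$ we have $K\le\nabla^2E\le\kappa K$. Hence $\|r\|_{K^{-1}}\le(1-\kappa^{-1})d_k$. On the other hand, expanding the square gives
\[
 \|r\|_{K^{-1}}^2=\|e\|_K^2+2\kappa^{-1}\|g\|_S^2+\kappa^{-2}\|\m g\|_{K^{-1}}^2\ge\tn{\bar z-z}_\kappa^2.
\]
In particular, $\tn{z_k-\bar z}_\kappa\le2d_k$. Therefore
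\[
 d_{k+1}\le\Bigl(1-\frac1\kappa\Bigr)d_k+\frac{2d_k}{4\kappa}=\Bigl(1-\frac1{2\kappa}\Bigr)d_k.
\]
Both claims follow by induction.
\end{proof}

\subsection{The cost of a time step}

Let $u_\star$ be a finite element function, $f\in L^2(\Omega)$, and $\mathsf f_x=\int_\Omega f\varphi_x$. After the rescaling of Section~\ref{sec:prelim}, which divides $\psi$ and $f$ by $\varepsilon^2$, the discrete form of \eqref{eq:CH} is
\begin{equation}\label{eq:discreteCH}
 \m(u-u_\star)+Sw=0,\qquad \m w=Lu+\m\psi'(u)-\mathsf f.
\end{equation}
We count an evaluation of $\psi'$ as one operation.

\begin{cor}[cost of a nonlinear step]\label{cor:CH}
Let $S$ be any mobility matrix, and let $\theta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[1.]
\item Let $\psi(s)=s^4/4$ in \eqref{eq:discreteCH}. One can compute $(\tilde u,\tilde w)$ with
\[
 \|\tilde u-u\|_{H^1}+\|\tilde w-w\|_A\le\theta
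\]
in $C_\star\,\tO(n\log(2/\theta))$ operations. Here $A$ is formed with $D=0$, and $C_\star$ depends only on $\|u_\star\|_{H^1}$, $\|f\|_{L^2}$, $\Omega$, and the shape regularity.

\item Let $\psi\in C^2(\RR)$ satisfy $0<\alpha\le\psi''\le\kappa\alpha$, and take $D=\alpha\m$. From any initial guess, the error in the norm \eqref{eq:norm} can be reduced by the factor $\theta$ in $\tO(n\kappa\log(2\kappa)\log(2\kappa/\theta))$ operations. This bound does not depend on $M$, $\tau$, $\varepsilon$, $u_\star$, or $f$.

\item Let $\psi$ be a positive multiple of $(1+s)\log(1+s)+(1-s)\log(1-s)$. Suppose that \eqref{eq:discreteCH} has a solution with $\max_x|u_x|\le1-s_0$, for a given $s_0\in(0,1)$. Then the conclusion of part 2 holds with $\alpha=\psi''(0)$ and $\kappa=1/s_0$.
\end{enumerate}
\end{cor}
\begin{proof}
The first equation in \eqref{eq:discreteCH} implies $\one^T\m(u-u_\star)=0$. So \eqref{eq:discreteCH} is equivalent to \eqref{eq:nonlinear} with
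\[
 E(v)=\tfrac12v^TLv+\sum_x\m_x\psi(v_x)-\mathsf f^Tv+\tfrac12\bigl(\one^T\m(v-u_\star)\bigr)^2.
\]
The Hessian of $E$ is $L+\m\one\one^T\m+\diag(\m_x\psi''(v_x))$.

In part 2 this gives $K\le\nabla^2E\le\kappa K$ everywhere, and Theorem~\ref{thm:outer} applies. The ratio $\kappa$ is not changed by the rescaling.

In part 3, keep $\psi$ on $[-1+s_0,1-s_0]$, and continue it as a $C^2$ function with constant second derivative outside this interval. The new potential satisfies the hypothesis of part 2 with $\kappa=1/s_0$. The unique solution of the modified problem is the given one.

In part 1, take $D=0$ and $z_0=(u_\star,0)$. By \eqref{eq:scaling}, H\"older's inequality, and the embedding $H^1\hookrightarrow L^4$,
\begin{align*}
 K\le\nabla^2E(v)&\le(1+C\|v\|_K^2)K,\\
 \|\nabla E(v)\|_{K^{-1}}&\le C\bigl(\|v\|_K+\|v\|_K^3+\|u_\star\|_K+\|f\|_{L^2}\bigr).
\end{align*}
From \eqref{eq:nonlinear}, $\nabla E(u)^T(u-u_\star)=-\|w\|_S^2$. Strong convexity then yields
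\[
 \|u-u_\star\|_K^2+\|w\|_S^2\le\|\nabla E(u_\star)\|_{K^{-1}}\|u-u_\star\|_K.
\]
Hence the left side is at most $\|\nabla E(u_\star)\|_{K^{-1}}^2$. Also $\|\m w\|_{K^{-1}}=\|\nabla E(u)\|_{K^{-1}}$. These estimates give explicit bounds for $R$ and for an admissible $\kappa$ in terms of $\|u_\star\|_{H^1}$ and $\|f\|_{L^2}$. Theorem~\ref{thm:outer} concludes the proof.
\end{proof}

\section{Degenerate gradient energies}\label{sec:hard}

Theorem~\ref{thm:main} allows arbitrary coefficients in $S$ and $D$, but Lemma~\ref{lem:frame} uses the ellipticity of $L$. The next reduction, which is in the spirit of \cite{KZ}, shows what removing this restriction would imply.

\begin{prop}[encoding a dense system]\label{prop:hard}
Let $Z\in\{2,3\}^{k\times k}$ be invertible, $g\in\RR^k$, and $t>0$. On the $2k\times2k$ grid, one can construct in $\bigo(k^2)$ operations graph Laplacians $L_0$ and $S$, with edge weights in $\{0,1\}$ and $\{0,t\}$ respectively, a diagonal matrix $D\ge0$, and a vector $a$, with the following property. The solution of
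\begin{equation}\label{eq:hard}
 u+Sw=a,\qquad (L_0+D)u-w=0
\end{equation}
yields, by averaging $u$ over $k$ disjoint sets, a vector $\xi\in\RR^k$ with
\[
 \|Z\xi-g\|\le Ck^3t^{-1/2}(1+\|Z^{-1}\|)\|g\|.
\]
\end{prop}
\begin{proof}
Let the strip $Y_i$ consist of rows $2i-1$ and $2i$. Give weight $t$ in $S$ to the edges inside the strips. Let the comb $X_l$ consist of column $2l$ and the nodes $(2i,2l-1)$ with $Z_{il}=3$. Give weight $1$ in $L_0$ to the edges of column $2l$ and to the edges that attach these extra nodes to it. All other weights are zero. Let $D$ equal $0$ on the combs and $1$ elsewhere, and put $K_0=L_0+D$. Then
\[
 |Y_i\cap X_l|=Z_{il},\qquad \ker K_0=\operatorname{span}\{\one_{X_l}\}.
\]
Let $a$ equal $g_i$ at one node of each $Y_i$, and zero elsewhere. The eigenvalues of $SK_0$ are nonnegative, so \eqref{eq:hard} has a unique solution. The strips and combs are connected graphs with at most $4k$ nodes. Hence the nonzero eigenvalues of $K_0$ and $S/t$ are at least $ck^{-2}$.

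Put $u^0=\sum_l(Z^{-1}g)_l\one_{X_l}$. Then $w^Tu^0=u^TK_0u^0=0$. Moreover, $a-u^0$ sums to zero on every strip, so it is orthogonal to $\ker S$. Therefore
\[
 u^TK_0u=w^T(a-u^0)-w^TSw\le\frac{Ck^2}t\|a-u^0\|^2\le\frac{Ck^3}t(1+\|Z^{-1}\|)^2\|g\|^2.
\]
Let $\xi_l$ be the mean of $u$ over $X_l$. The vector $u^1=\sum_l\xi_l\one_{X_l}$ is the orthogonal projection of $u$ onto $\ker K_0$, so $\|u-u^1\|^2\le Ck^2u^TK_0u$. The sums of $u$ and $u^1$ over $Y_i$ are $g_i$ and $(Z\xi)_i$. Thus $\|Z\xi-g\|^2\le4k\|u-u^1\|^2$, and the claim follows.
\end{proof}

\begin{rmk}[consequence]
Up to a rank-one term, $Z$ is an arbitrary matrix of zeros and ones. Suppose that $\|Z^{-1}\|$ is polynomial in $k$, and choose $t$ polynomially large. If \eqref{eq:hard} could be solved to inverse polynomial accuracy in nearly linear time, then $Z\xi=g$ could be solved to such accuracy in $\bigo(k^2\log^Ck)$ operations. We know of no algorithm for dense systems that achieves this.
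\end{rmk}

\section{Conclusion}

Up to logarithmic factors, a linearized convex splitting step of the CH equation costs no more with an arbitrary nonnegative mobility than with a constant one. This holds on all shape-regular meshes and for all time steps, interface widths, and convex potentials. The mobility is never approximated on a coarse grid. It is eliminated onto separators, whose size decreases just fast enough to pay for the extra iterations at long length scales. The same uniformity carries over to the nonlinear step for the potentials of Corollary~\ref{cor:CH}. It remains open whether the nonlinear step with an obstacle potential, or with a logarithmic potential and no separation, can also be solved in nearly linear time.

\end{document}
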